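\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\def\mc{\mathcal}
\def\Var{\operatorname{Var}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\sloppy
\begin{frontmatter}
\title{Exponential Stabilization of Well-Posed Linear Structures by Switched Negative Imaginary Control: An Exact Criterion and a Model-Free Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine which flexible structures can be exponentially stabilized by negative imaginary (NI) position feedback when switching is allowed. The plants are linear NI systems on a Hilbert space with a well-posed force-to-velocity map. The controllers are the NI systems, possibly nonlinear or switched, whose storage function bounds their output and gives a DC loop gain below one. We show that exponential stabilization is possible if and only if the plant satisfies an observability inequality for the total variation of its output. It is then achieved by a single switched controller, which has infinitely many linear modes, uses the exact output record, and needs no plant data except a bound on the DC gain. Otherwise, no controller in the class guarantees any decay rate. Linear controllers in the class always fail on undamped infinite-dimensional plants with finitely many actuators. A string driven at one end violates the criterion. A pinned-guided beam satisfies it if and only if the squares form a $\Lambda(2)$ set, which is a case of a conjecture of Rudin.
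\end{abstract}
\end{frontmatter}

\section{Introduction}
The theory of negative imaginary (NI) systems originates in \cite{lanzon2008}; see also \cite{petersen2010,xiong2010}. Its main subject is the control of flexible structures by colocated force actuators and position sensors. Such structures have infinitely many poorly known resonances, and the theory is attractive because stability follows from one inequality between DC gains. It has been extended to infinite-dimensional systems in \cite{opmeer2011} and to nonlinear systems in \cite{ghallab2018}. However, the DC gain condition says nothing about how fast vibrations decay. In fact, an undamped infinite-dimensional oscillator cannot be exponentially stabilized by compact linear feedback \citep{gibson1980}. This obstruction applies to the usual linear NI controllers, such as the integral resonant controller of \cite{aphale2007}.

Switched NI systems were defined in \cite{shi2023}, where sufficient conditions for the asymptotic stability of their interconnections are given. One motivation for that work is that switched controllers, such as the hybrid integrator-gain system (HIGS) of \cite{deenen2017}, may perform better than linear ones. The same motivation is behind more recent developments; see \cite{shi2026}. This raises the question of whether switching can remove the above obstruction, and whether it can do so without a model of the structure.

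For colocated \emph{velocity} feedback, the corresponding question is settled. Under a well-posedness condition, exponential stability is equivalent to an $L^2$ observability inequality for the velocity \citep{haraux1989,ammari2001}. These results do not carry over to the NI controllers considered here, whose force is bounded by the energy they have stored. Bounded forces are dual to $L^1$ observation \citep{dolecki1977}, and they can lead to arbitrarily slow decay, as shown for a string with saturated damping in \cite{chitour2021}. Moreover, an NI controller that starts at rest must collect its energy from displacements that become arbitrarily small at high frequencies.

The present paper answers the question for linear NI plants whose force-to-velocity map is well-posed, and for NI controllers whose storage function bounds their output and gives a DC loop gain below one (Definition \ref{def:controller}). For an undamped plant with state $x$, the criterion is that for some $c$ and $T$ all free motions satisfy
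\begin{equation*}
\|x(0)\|\leq c\int_0^T|\dot y(t)|\,dt,
\end{equation*}
where $y$ is the measured position. Damping adds one term to the right-hand side. The main result is the following alternative. If the criterion holds, then one explicit switched controller, designed from a bound on the DC gain alone, gives exponential stability. If it fails, then no decay rate is attainable for all initial states, even by controllers tailored to the model and to the initial state. The result is also quantitative. If any controller in the class halves the state in time $T$, then the model-free controller has an asymptotic time constant bounded by a polynomial in $T$. In infinite dimensions, this controller needs the exact output record and arbitrarily fast modes. For a finite-dimensional single-input plant, two states, two modes and sufficiently fast sampling are enough.

The basic action of the controller, a sign reversal performed by half a period of a fast oscillator, comes from the synchronized switch damping technique of \cite{richard2000}. The necessity of the criterion is an application of the classical duality mentioned above. The main new step is its sufficiency, with a switching rule that is causal, free of chattering and independent of the plant.

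The remaining sections are arranged as follows. Section \ref{sec:preliminaries} describes the plants and the controllers. Section \ref{sec:controller} constructs the switched controller. Section \ref{sec:stability} contains the main results. Section \ref{sec:example} applies them to strings, beams and membranes, and shows that the answer can depend on the arithmetic of the natural frequencies. Section \ref{sec:conclusion} gives concluding remarks.

\textbf{Notation}: $X$ and $U$ are real Hilbert spaces with norms $\|\cdot\|$ and $|\cdot|$, respectively. Both inner products are written $\la\cdot,\cdot\ra$. The case of $p$ actuators is $U=\mathbb R^p$. $C^*$ is the adjoint of an operator $C$. $\Var_I(y)\in[0,\infty]$ is the total variation of $y$ on an interval $I$; it equals $\|\dot y\|_{L^1(I)}$ if $y$ is absolutely continuous. We write $[f]_s^t=f(t)-f(s)$. A set is meagre if it is a countable union of nowhere dense sets.

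\section{Preliminaries}\label{sec:preliminaries}
Consider the plant
\begin{subequations}\label{eq:plant}
\begin{align}
\dot x=&\ A(x-C^*u),\\
y=&\ Cx,
\end{align}
\end{subequations}
where $A$ generates a strongly continuous contraction semigroup $S(t)$ on $X$, and $C:X\to U$ is bounded. The plant is called \emph{undamped} if $A$ is skew-adjoint. A constant input $\bar u$ has the equilibrium $C^*\bar u$, so the DC gain is $CC^*$. By the NI lemma \citep{xiong2010}, every strictly proper rational NI system without poles at the origin has a realization of this form. So does a colocated structure with positive definite stiffness and finite static compliance, with $\frac12\|x\|^2$ as its energy.

A \emph{trajectory} of (\ref{eq:plant}) is a pair $(x,u)$ in which $u$ is locally absolutely continuous and $z=x-C^*u$ satisfies
\begin{equation}\label{eq:mild}
z(t)=S(t-s)z(s)-\int_s^tS(t-t')C^*\dot u(t')\,dt'
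\end{equation}
for $s\leq t$. The energy dissipated in the plant on $[s,t]$ is
\begin{equation*}
D_{[s,t]}=-\tfrac12\big[\|z\|^2\big]_s^t-\int_s^t\la Cz,\dot u\ra.
\end{equation*}
For classical solutions this equals $-\int_s^t\la Az,z\ra$, so $D_{[s,t]}\geq0$ for all trajectories by density. Since $D_I$ is a nonnegative quadratic form, $\sqrt{D_I}$ is a seminorm on trajectories. It vanishes on equilibria. Substituting $z=x-C^*u$ gives the energy balance
\begin{equation}\label{eq:balance}
\tfrac12\big[\|x\|^2\big]_s^t+D_{[s,t]}=\big[\la u,y\ra\big]_s^t-\int_s^t\la y,\dot u\ra.
\end{equation}
If $y$ is absolutely continuous, then the right-hand side is the usual NI supply $\int_s^t\la u,\dot y\ra$.

\begin{definition}\label{def:controller}
A controller with input $y$ and output $u$ is said to be NI with DC gain at most $k>0$ if, along its closed-loop solutions, $u$ is locally absolutely continuous and there is a storage function $V$ such that
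\begin{equation}\label{eq:NI}
\big[V\big]_s^t\leq\int_s^t\la y,\dot u\ra,\qquad V(t)\geq\frac{|u(t)|^2}{2k}
\end{equation}
for all $0\leq s\leq t$. It is said to be admissible for (\ref{eq:plant}) if this holds with $k\|C\|^2<1$. It starts at rest if $V(0)=0$.
\end{definition}

\begin{remark}
The controller may be nonlinear, time-varying, switched or infinite-dimensional. The first inequality in (\ref{eq:NI}) allows the downward jumps of the storage function that occur in \cite{shi2023}. Admissibility is the positive definiteness condition of that paper, imposed with a quadratic margin. Definition \ref{def:controller} covers the HIGS with gain $k$, and all strictly proper rational NI controllers with DC gain at most $kI$. It excludes direct velocity feedback.
\end{remark}

For the positive feedback interconnection of (\ref{eq:plant}) and an admissible controller, we use the storage function
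\begin{equation*}
W=\tfrac12\|x\|^2+V-\la u,y\ra
\end{equation*}
as in \cite{ghallab2018,shi2023}. From (\ref{eq:balance}) and (\ref{eq:NI}), by completing squares, we obtain
\begin{equation}\label{eq:apriori}
\begin{gathered}
W(t)+D_{[0,t]}\leq W(0),\\
(1-k\|C\|^2)\|x\|^2\leq2W,\qquad |u|^2\leq2\lambda^2W,
\end{gathered}
\end{equation}
where $\lambda=(1/k-\|C\|^2)^{-1/2}$.

For $\varphi\in X$, the \emph{free motion} from $\varphi$ is the trajectory $(S(t)\varphi,0)$. Its output and its dissipation on $[0,T]$ are
\begin{equation*}
y^\varphi(t)=CS(t)\varphi,\qquad D_T^\varphi=\tfrac12\big(\|\varphi\|^2-\|S(T)\varphi\|^2\big).
\end{equation*}

\begin{lemma}\label{lem:duality}
Suppose $\|\varphi\|=1$ and $\Var_{[0,T]}(y^\varphi)<\infty$. Then every trajectory satisfies
\begin{align}
|\la x(0),\varphi\ra|\leq&\ \|x(T)\|+\Big|\int_0^T\la u,dy^\varphi\ra\Big|\notag\\
&+2\sqrt{D_{[0,T]}D_T^\varphi}.\label{eq:duality}
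\end{align}
\end{lemma}
\begin{pf}
Polarize (\ref{eq:balance}) between the given trajectory and the free motion from $\varphi$, and integrate by parts. This gives
\begin{equation*}
\la x(T),S(T)\varphi\ra-\la x(0),\varphi\ra+2\tilde D=\int_0^T\la u,dy^\varphi\ra,
\end{equation*}
where $\tilde D$ is the bilinear form of $D_{[0,T]}$ evaluated on the two trajectories. The Cauchy--Schwarz inequality gives $\tilde D^2\leq D_{[0,T]}D_T^\varphi$. \hfill$\blacksquare$
\end{pf}

\section{A switched NI controller}\label{sec:controller}
In this section, we define the controller and show that it is NI. We then show that its internal amplitude grows with the total variation of its input, provided that the input is sampled finely enough.

Fix $k>0$ and a sequence of tolerances $\eta_n\in(0,1]$, $n\geq1$; for example, $\eta_n=1/n$. The controller has the state $(u,r)\in U\times\mathbb R$, the output $u$, and the equations
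\begin{equation}\label{eq:controller}
\mc K:\quad
\begin{cases}
\dot u=e+rb,\\
\dot r=-r+\la b,e\ra,
\end{cases}
\qquad e=ky-u.
\end{equation}
The piecewise constant function $b:[0,\infty)\to U$ is the switching signal. It is zero on $[0,1)$. On each interval $[n,n+1)$, $n\geq1$, it is generated in two steps.

\emph{Step 1: choice of the sampling period.} At time $n$, let $h_n$ be the largest of the numbers $1,\frac12,\frac13,\dots$ such that
\begin{equation}\label{eq:rule}
\int_{n-\ell}^{n-s}|\dot y(t+s)-\dot y(t)|\,dt\leq\eta_n\int_{n-\ell}^n|\dot y(t)|\,dt
\end{equation}
for all $s\in[0,h_n]$ and $\ell=1,\dots,n$. If $y$ is absolutely continuous on $[0,n]$, then $h_n$ exists. Indeed, translation is continuous in $L^1$, and the left-hand side vanishes whenever the right-hand side does. If $y$ is not absolutely continuous on $[0,n]$, set $b=0$ on $[n,n+1)$ and omit Step 2.

\emph{Step 2: alignment.} At the instants $t_i=n+ih_n$, $0\leq i<1/h_n$, compute
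\begin{equation*}
e_i=e(t_i),\quad \Delta_i=y(t_i)-y(t_i-h_n),\quad e_i^+=|e_i|\frac{\Delta_i}{|\Delta_i|},
\end{equation*}
with $e_i^+=e_i$ if $\Delta_i=0$. Let $\tau_n=\eta_nh_n$. If $e_i^+\neq e_i$, set
\begin{equation*}
b=\frac{\pi}{\tau_n}\nu_i\ \text{ on }[t_i,t_i+\tau_n),\qquad \nu_i=\frac{e_i-e_i^+}{|e_i-e_i^+|}.
\end{equation*}
At all other times, set $b=0$.

\begin{remark}\label{rem:two modes}
For $b=0$, the controller is an integral resonant controller. The other modes briefly connect a fast oscillator, which turns $e$ into the direction of the last displacement. If $U=\mathbb R$, they reverse the sign of $e$ whenever $e_i\Delta_i<0$. Either sign of $\nu_i$ does this, so we may always take $\nu_i=1$ without changing any proof below. With constant $h_n$ and $\eta_n$, the controller then has two states and two modes.
\end{remark}

We call $a=(|e|^2+r^2)^{1/2}$ the amplitude of the controller.

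\begin{theorem}\label{thm:NI}
The controller $\mc K$ is NI with DC gain at most $k$, and all its modes have the storage function $V=(|u|^2+r^2)/(2k)$. Its interconnection with any plant (\ref{eq:plant}) has a unique solution on $[0,\infty)$ for each initial state, with finitely many switches on bounded intervals. Along this solution,
\begin{equation}\label{eq:loss}
\big[W\big]_s^t=-D_{[s,t]}-\frac1k\int_s^ta^2.
\end{equation}
\end{theorem}
\begin{pf}
Using $u=ky-e$, we have for every $b$ that
\begin{align*}
k\dot V=&\ k\la y,\dot u\ra-\la e,e+rb\ra-r^2+r\la b,e\ra\\
=&\ k\la y,\dot u\ra-a^2.
\end{align*}
This gives (\ref{eq:NI}), and together with (\ref{eq:balance}) it gives (\ref{eq:loss}). For constant $b$, the closed-loop generator in the variables $(z,u,r)$ is a bounded perturbation of $\operatorname{diag}(A,0,0)$. Hence, each mode has unique global solutions with $u$ and $r$ of class $C^1$. Steps 1 and 2 are causal and produce at most $2/h_n$ switches on $[n,n+1)$. The solution is obtained by concatenation. \hfill$\blacksquare$
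\end{pf}

Replacing $(u,r,y,C)$ by $(u/\sqrt k,r/\sqrt k,\sqrt ky,\sqrt kC)$ reduces the closed loop to the case $k=1$ and leaves $b$ and $W$ unchanged. In this case,
\begin{gather}
2W=\|x\|^2-|y|^2+a^2,\label{eq:W normalized}\\
\dot e=\dot y-e-rb,\qquad\dot r=-r+\la b,e\ra,\label{eq:error}
\end{gather}
where (\ref{eq:error}) holds when $y$ is absolutely continuous. The next lemma does not involve the plant.

\begin{lemma}\label{lem:pump}
Suppose $k=1$, $n\geq1$, and $y$ is locally absolutely continuous with $\dot y\in L^2_{\rm loc}$. Suppose Step 2 is applied with any $h_n\in\{1,\frac12,\frac13,\dots\}$, and let
\begin{equation*}
\delta_n=\sup_{0\leq s\leq h_n}\int_{n-1}^{n+1}|\dot y(t+s)-\dot y(t)|\,dt.
\end{equation*}
Then, for $I=[n,n+1]$,
\begin{equation}\label{eq:pump}
\|\dot y\|_{L^1(I)}\leq2\sup_Ia+4\delta_n+2\sqrt{\eta_n}\,\|\dot y\|_{L^2(I)}.
\end{equation}
\end{lemma}
\begin{pf}
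Extend the notation $t_i,e_i,\Delta_i$ to $i=1/h_n$. Let $I_i=[t_i,t_{i+1}]$ and $F_i=[t_i,t_i+\tau_n]$. All sums below are over $0\leq i<1/h_n$.

Suppose $e_i^+\neq e_i$. On $F_i$, the skew-adjoint map $(e,r)\mapsto(-rb,\la b,e\ra)$ generates a rotation through the angle $\pi$ in the plane spanned by $(\nu_i,0)$ and $(0,1)$. This rotation takes $(e_i,r)$ to $(e_i-2\la\nu_i,e_i\ra\nu_i,-r)=(e_i^+,-r)$, because $|e_i^+|=|e_i|$. Treating the other terms in (\ref{eq:error}) as an input, we obtain
\begin{equation*}
|e(t_i+\tau_n)-e_i^+|\leq\int_{F_i}(|\dot y|+a).
\end{equation*}
This also holds if $e_i^+=e_i$. On the rest of $I_i$ we have $\dot e=\dot y-e$. Therefore,
\begin{equation}\label{eq:one step}
|e_{i+1}-e_i^+-\Delta_{i+1}|\leq2\int_{F_i}|\dot y|+\int_{I_i}a.
\end{equation}
By the choice of $e_i^+$, we have $|e_i^++\Delta_i|=|e_i|+|\Delta_i|$. Hence,
\begin{equation}\label{eq:aligned}
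|e_i^++\Delta_{i+1}|\geq|e_i|+|\Delta_{i+1}|-2|\Delta_{i+1}-\Delta_i|.
\end{equation}
The sets $F_i$ have total length $\eta_n$, and $\sum_i|\Delta_{i+1}-\Delta_i|\leq\delta_n$. Summing (\ref{eq:one step}) and (\ref{eq:aligned}) and using $|e(n+1)|\leq\sup_Ia$, we get
\begin{equation*}
\sum_i|\Delta_{i+1}|\leq2\sup_Ia+2\delta_n+2\sqrt{\eta_n}\,\|\dot y\|_{L^2(I)}.
\end{equation*}
Finally, $\Delta_{i+1}/h_n$ is the mean of $\dot y$ over $I_i$. Thus,
\begin{align*}
&\|\dot y\|_{L^1(I)}-\sum_i|\Delta_{i+1}|\\
&\qquad\leq\frac1{h_n}\sum_i\int_{I_i}\int_{I_i}|\dot y(t)-\dot y(t')|\,dt\,dt'\leq2\delta_n.
\end{align*}
Adding the last two inequalities gives (\ref{eq:pump}). \hfill$\blacksquare$
\end{pf}

\section{Exponential stability of the interconnection}\label{sec:stability}
In this section, we show that, among well-posed plants, $\mc K$ exponentially stabilizes every plant for which admissible controllers can guarantee any decay rate at all, provided $k\|C\|^2<1$. We use the following two assumptions on the plant (\ref{eq:plant}).

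\textbf{Assumption I}: There exists $M>0$ such that, for every trajectory with $u(0)=0$, the output is absolutely continuous on $[0,1]$ and
\begin{equation*}
\|\dot y\|_{L^2(0,1)}\leq M\Big(\|x(0)\|+\sup_{[0,1]}|u|\Big).
\end{equation*}

\textbf{Assumption II}: There exist an integer $T\geq1$ and a constant $c\geq1$ such that, for all $\varphi\in X$,
\begin{equation}\label{eq:observability}
\|\varphi\|\leq c\Big(\Var_{[0,T]}(y^\varphi)+\sqrt{D_T^\varphi}\Big).
\end{equation}

\begin{remark}
Assumption I holds when the system from force to velocity is well-posed in the usual $L^2$ sense. It holds for every finite-dimensional plant. Assumption II is the criterion. For an undamped plant, it differs from the criterion for velocity feedback by having the $L^1$ norm of $\dot y$ in place of the $L^2$ norm.
\end{remark}

We first prove that Assumption II is necessary. This part does not need Assumption I.

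\begin{theorem}\label{thm:slow}
Suppose Assumption II fails, and let $\rho(t)>0$ tend to zero as $t\to\infty$. Then there is a meagre set $F\subset X$ such that, if $x(0)\notin F$, every admissible controller with any initial state gives
\begin{equation*}
\limsup_{t\to\infty}\frac{\|x(t)\|}{\rho(t)}=\infty.
\end{equation*}
\end{theorem}
\begin{pf}
For an integer $m\geq1$, let $F_m$ be the set of initial states of trajectories on $[0,\infty)$ that satisfy $|u(t)|\leq m$ and $D_{[0,t]}\leq m^2$ for all $t$, and $\|x(t)\|\leq m\rho(t)$ for $t\geq m$. By (\ref{eq:apriori}), it suffices to show that each $F_m$ is nowhere dense.

Let $\epsilon>0$, and choose an integer $T\geq m$ with $\rho(T)\leq\epsilon$. Since Assumption II fails, there is a unit vector $\varphi$ with $\Var_{[0,T]}(y^\varphi)+\sqrt{D_T^\varphi}\leq\epsilon$. Lemma \ref{lem:duality} gives $|\la x_0,\varphi\ra|\leq3m\epsilon$ for all $x_0\in F_m$. Thus, the closure of $F_m$ lies in slabs of arbitrarily small width, and it contains no ball. \hfill$\blacksquare$
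\end{pf}

For the converse, we need estimates that hold for all trajectories of the plant, whether or not they are produced by $\mc K$. In the next lemma and the next proof, $f\lesssim g$ means $f\leq KT^dg$, where $d$ is an absolute constant and $K$ depends only on $M$ and on a positive lower bound for $1-\|C\|^2$. The splitting of a trajectory into free and forced parts follows \cite{haraux1989,ammari2001}.

\begin{lemma}\label{lem:plant}
Suppose $\|C\|<1$ and Assumptions I and II hold. Consider any trajectory on $I=[t_0,t_0+L]$, where $L\leq2T+2$ is a positive integer, and let $\bar e=\sup_I|y-u|$. Then
\begin{equation}\label{eq:upper}
\|\dot y\|_{L^1(I)}+\|\dot y\|_{L^2(I)}\lesssim\|x(t_0)\|+\bar e.
\end{equation}
If $L=T$, then also
\begin{equation}\label{eq:lower}
\|x(t_0)\|\lesssim c\big(\|\dot y\|_{L^1(I)}+\bar e+\sqrt{D_I}\big).
\end{equation}
\end{lemma}
\begin{pf}
On each unit subinterval, subtract the equilibrium determined by the initial value of $u$, and apply Assumption I. This shows that $y$ is absolutely continuous and that
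\begin{equation}\label{eq:wellposed}
\|\dot y\|_{L^1(I)}+\|\dot y\|_{L^2(I)}\lesssim\sup_I\|x\|+\sup_I|u|.
\end{equation}
Let $\bar x=\sup_I\|x\|$, so that $|u|\leq\bar x+\bar e$. Since $\la u,\dot y\ra=\frac{d}{dt}\frac12|y|^2-\la y-u,\dot y\ra$, the balance (\ref{eq:balance}) gives
\begin{align*}
(1-\|C\|^2)\bar x^2\leq&\ \|x(t_0)\|^2+2\bar e\|\dot y\|_{L^1(I)}\\
\lesssim&\ \|x(t_0)\|^2+\bar e(\bar x+\bar e).
\end{align*}
Hence $\bar x\lesssim\|x(t_0)\|+\bar e$, and (\ref{eq:upper}) follows from (\ref{eq:wellposed}).

Now let $L=T$, $u_0=u(t_0)$ and $\varphi=x(t_0)-C^*u_0$. The trajectory is the sum of three trajectories: the equilibrium $(C^*u_0,u_0)$, the free motion from $\varphi$, and the response $x^f$ to $u-u_0$ with $x^f(t_0)=0$. Let
\begin{equation*}
\mu=\sup_I|u-u_0|\leq\|\dot y\|_{L^1(I)}+2\bar e.
\end{equation*}
Applying (\ref{eq:balance}) and (\ref{eq:wellposed}) to the third trajectory gives
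\begin{equation*}
\sup_I\|x^f\|^2+D_I^f\lesssim\mu\Big(\sup_I\|x^f\|+\mu\Big).
\end{equation*}
Therefore $\sup_I\|x^f\|\lesssim\mu$, and $\|\dot y^f\|_{L^1(I)}+\sqrt{D_I^f}\lesssim\mu$. By (\ref{eq:observability}) and the triangle inequality for both seminorms,
\begin{equation*}
\|\varphi\|\lesssim c\big(\|\dot y\|_{L^1(I)}+\sqrt{D_I}+\mu\big).
\end{equation*}
Finally, $u_0-CC^*u_0=C\varphi-(y-u)(t_0)$, so $|u_0|\lesssim\|\varphi\|+\bar e$. Since $x(t_0)=\varphi+C^*u_0$, this proves (\ref{eq:lower}). \hfill$\blacksquare$
\end{pf}

Lemma \ref{lem:pump} is useful only if the sampling period resolves the \emph{future} output, whereas Step 1 sees only the past. The next proof closes this gap by applying Lemma \ref{lem:plant} to the difference between a trajectory and its time shift.

\begin{theorem}\label{thm:fast}
Suppose $k\|C\|^2<1$ and Assumptions I and II hold. There exist an absolute constant $d$, and a constant $K$ depending only on $M$, $k$ and a positive lower bound for $1-k\|C\|^2$, such that the following holds with $\Theta=Kc^8T^d$. If $n_0\geq0$ is an integer and $\eta_n\leq1/\Theta$ for all $n>n_0$, then every solution of the interconnection of (\ref{eq:plant}) and $\mc K$ satisfies
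\begin{equation}\label{eq:decay}
W(t)\leq2\exp\Big(-\frac{t-n_0}{\Theta}\Big)W(0),\qquad t\geq0.
\end{equation}
If $A$ is bounded, the same holds when Step 1 is replaced by any preassigned $h_n\in\{1,\frac12,\frac13,\dots\}$ with $h_n\|A\|\leq\eta_n$.
\end{theorem}
\begin{pf}
We reduce to $k=1$, which changes $M$ and $c$ by factors depending only on $k$. Let $\eta=\sup_{n>n_0}\eta_n$. Fix an integer $m\geq n_0$ with $W(m)>0$, and let $J=[m,m+2T+2]$. Multiplying a solution by a positive number does not change its switching signal, so we may assume that $W(m)=1$. By (\ref{eq:loss}), the decrease of $W$ over $J$ is
\begin{equation*}
\epsilon=D_J+\int_Ja^2.
\end{equation*}
We suppose that $\epsilon\leq\frac12$ and bound $\epsilon$ from below. The argument has three parts.

First, we bound the amplitude. By (\ref{eq:W normalized}), we have $\|x\|+a\lesssim1$ on $J$. Hence, (\ref{eq:upper}) gives
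\begin{equation}\label{eq:velocity}
\|\dot y\|_{L^1(J)}+\|\dot y\|_{L^2(J)}\lesssim1.
\end{equation}
By (\ref{eq:error}), $\frac{d}{dt}a^2=-2a^2+2\la e,\dot y\ra$ in every mode. Since $\min_Ja^2\leq\epsilon$, we have $\sup_Ja^2\leq3\epsilon+2\sqrt\epsilon\,\|\dot y\|_{L^2(J)}$. Thus,
\begin{equation}\label{eq:amplitude}
\sup_Ja\lesssim\epsilon^{1/4}.
\end{equation}

Second, we bound $\delta_n$ for the integers $n$ with $m+T+1\leq n\leq m+2T$. Let $s\in[0,h_n]$ and $t_0=n-T-1\geq m$. Since the plant is linear and time-invariant,
\begin{equation*}
\tilde x(t)=x(t+s)-x(t),\qquad\tilde u(t)=u(t+s)-u(t)
\end{equation*}
is a trajectory of the plant on $[t_0,n+1]$. It involves the original solution only at times in $J$. Hence, its output $\tilde y$ satisfies $|\tilde y-\tilde u|\leq2\sup_Ja$, and its dissipation is at most $4\epsilon$. The rule (\ref{eq:rule}) with $\ell=T+1$, together with (\ref{eq:velocity}), gives
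\begin{equation*}
\|\dot{\tilde y}\|_{L^1(t_0,t_0+T)}\lesssim\eta.
\end{equation*}
Therefore, (\ref{eq:lower}) and (\ref{eq:amplitude}) imply that
\begin{equation}\label{eq:shift}
\|\tilde x(t_0)\|\lesssim c(\eta+\epsilon^{1/4}).
\end{equation}
If instead $A$ is bounded and $h_n\|A\|\leq\eta_n$, then (\ref{eq:shift}) follows directly from $\|\tilde x(t_0)\|\leq h_n\|A\|\sup_J\|x-C^*u\|\lesssim\eta$. In both cases, we apply (\ref{eq:upper}) to $(\tilde x,\tilde u)$ on $[t_0,n+1]$ and take the supremum over $s$. This gives
\begin{equation}\label{eq:delta}
\delta_n\lesssim c(\eta+\epsilon^{1/4}).
\end{equation}

Third, let $t_1=m+T+1$. We insert (\ref{eq:velocity}), (\ref{eq:amplitude}) and (\ref{eq:delta}) into (\ref{eq:pump}) and sum over the above values of $n$:
\begin{equation*}
\|\dot y\|_{L^1(t_1,t_1+T)}\lesssim c(\eta+\epsilon^{1/4})+\sqrt\eta.
\end{equation*}
Now (\ref{eq:lower}), applied to the original trajectory, bounds $\|x(t_1)\|$. On the other hand, $W(t_1)\geq1-\epsilon\geq\frac12$, so (\ref{eq:W normalized}) gives $\|x(t_1)\|+a(t_1)\geq1$. Consequently,
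\begin{equation*}
1\leq P\big(c^2\eta+c\sqrt\eta+c^2\epsilon^{1/4}\big)
\end{equation*}
for a constant $P$ with $1\leq P\lesssim1$. If $\eta\leq(4Pc)^{-2}$, then the first two terms contribute at most $\frac12$. It follows that $\epsilon\geq\epsilon_0:=(2Pc^2)^{-4}$.

Since $\epsilon_0\leq\frac12$, this bound also holds when $\epsilon>\frac12$. Thus, $W(m+2T+2)\leq(1-\epsilon_0)W(m)$ for every integer $m\geq n_0$. As $W$ is nonincreasing, (\ref{eq:decay}) holds for any $\Theta$ that is at least $(2T+2)/\epsilon_0$ and at least $(4Pc)^2$. \hfill$\blacksquare$
\end{pf}

Combining Theorems \ref{thm:slow} and \ref{thm:fast} gives the main result.

\begin{theorem}\label{thm:main}
Fix $k>0$ and tolerances $\eta_n\to0$. For every plant (\ref{eq:plant}) that satisfies Assumption I and $k\|C\|^2<1$, the following statements are equivalent:

1. Assumption II holds.

2. The interconnection with $\mc K$ is exponentially stable; that is, there exist $K_0,\alpha>0$ such that $W(t)\leq K_0\exp(-\alpha t)W(0)$ for all initial states and all $t\geq0$.

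3. There is a positive function $\rho(t)\to0$ such that, for each $x(0)$, some admissible controller gives $\|x(t)\|=O(\rho(t))$.

4. There is an integer $T\geq1$ such that, for each $x(0)$, some NI controller with DC gain at most $k$, starting at rest, gives $\|x(T)\|\leq\frac12\|x(0)\|$.

Moreover, if Statement 4 holds for a given $T$, then Statement 2 holds with $1/\alpha=KT^d$. Here $d$ is an absolute constant, and $K$ depends only on $M$, $k$ and a positive lower bound for $1-k\|C\|^2$.
\end{theorem}
\begin{pf}
Statement 1 implies Statement 2 by Theorem \ref{thm:fast}. Statement 2 implies Statements 3 and 4 by (\ref{eq:apriori}). Statement 3 implies Statement 1 by Theorem \ref{thm:slow} and Baire's theorem.

Suppose Statement 4 holds, and let $\varphi$ be a unit vector with $\Var_{[0,T]}(y^\varphi)<\infty$. For $x(0)=\varphi$ we have $W(0)=\frac12$. By (\ref{eq:apriori}), $|u|\leq\lambda$ and $D_{[0,T]}\leq\frac12$. Lemma \ref{lem:duality} gives
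\begin{equation*}
\tfrac12\leq\lambda\Var_{[0,T]}(y^\varphi)+\sqrt{2D_T^\varphi}.
\end{equation*}
Hence, Assumption II holds with this $T$ and with $c=\max\{2\lambda,2\sqrt2\}$. The last assertion follows from Theorem \ref{thm:fast}. \hfill$\blacksquare$
\end{pf}

\begin{remark}
The controllers in Statements 3 and 4 may depend on the model and on $x(0)$, while $\mc K$ depends on neither. The decay rate relies on an exact evaluation of Steps 1 and 2. The identity (\ref{eq:loss}) does not, since it holds for every piecewise constant $b$. Thus, errors in the switching logic cannot destroy Lyapunov stability.
\end{remark}

The switching in $\mc K$ depends on the measured signal, and its modes are arbitrarily fast. The next theorem, which is in the spirit of \cite{gibson1980}, shows that neither feature can be dropped.

\begin{theorem}\label{thm:linear}
Suppose the plant is undamped and satisfies Assumption I, with $\dim X=\infty$ and $U=\mathbb R^p$. Suppose the controller is of one of the following types:

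1. It is admissible, starts at rest, and gives a linear closed loop, which may be time-varying.

2. It has the form $\dot\xi=f_\sigma(\xi,y)$, $u=g(\xi)$, $\xi(0)=0$, with any switching rule, where $g$ and the finitely many maps $f_i$ are globally Lipschitz and vanish at the origin.

Then $\sup_{\|x(0)\|=1}\|x(T)\|\geq1$ for every $T>0$.
\end{theorem}
\begin{pf}
Let $(\varphi_i)$ be an orthonormal sequence in $X$, and let $(x_i,u_i)$ be a closed-loop trajectory from $\varphi_i$. By Lemma \ref{lem:duality} and Assumption I,
\begin{equation*}
1\leq\|x_i(T)\|+M\sqrt{T+1}\,\|u_i\|_{L^2(0,T)}.
\end{equation*}
It suffices to show that $u_i\to0$ in $L^2(0,T)$.

For the first type, $x(0)\mapsto u(t)$ is a linear map into $\mathbb R^p$, and its norm is at most $\lambda$ by (\ref{eq:apriori}). Bessel's inequality gives $\sum_i\|u_i\|^2_{L^2(0,T)}\leq p\lambda^2T$.

For the second type, there is a constant $L$ such that $|\dot u_i(t)|\leq L\sup_{[0,t]}|y_i|$ for almost all $t\in[0,T]$. By (\ref{eq:mild}),
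\begin{equation*}
|y_i(t)|\leq|CS(t)\varphi_i|+2\|C\|^2\int_0^t|\dot u_i|.
\end{equation*}
The set of vectors $S(t)^*C^*v$ with $t\in[0,T]$ and $|v|\leq1$ is compact. Hence, $CS(t)\varphi_i\to0$ uniformly on $[0,T]$. Gronwall's inequality shows that $y_i$ and $u_i$ tend to zero uniformly. \hfill$\blacksquare$
\end{pf}

\section{Illustrative Examples}\label{sec:example}
In this section, we evaluate the criterion for some standard structures.

First consider $\ddot q+Lq=Bu$, $y=B^*q$, where $L$ is self-adjoint and coercive and $B$ is bounded. This describes distributed actuation. Since $|\dot y|\leq\|B\|\|x\|$, Assumption I holds, and free motions satisfy
\begin{equation*}
\|\dot y\|_{L^2(0,T)}^2\leq\|B\|\|x(0)\|\|\dot y\|_{L^1(0,T)}.
\end{equation*}
Therefore, Assumption II is equivalent to the usual $L^2$ observability inequality. In particular, if $k\|C\|^2<1$ and $\eta_n\to0$, then $\mc K$ exponentially stabilizes a clamped membrane that is actuated on a region satisfying the geometric control condition of \cite{bardos1992}.

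Point actuators behave differently. For a set $\Omega$ of positive integers and $\beta=2/\sqrt\pi$, consider
\begin{equation}\label{eq:modal}
\ddot q_\omega+\omega^2q_\omega=\beta u\quad(\omega\in\Omega),\qquad y=\beta\sum_{\omega\in\Omega}q_\omega.
\end{equation}
With $x=(\omega q_\omega,\dot q_\omega)_{\omega\in\Omega}\in\ell^2$, this is an undamped plant of the form (\ref{eq:plant}). Its transfer function is $G(s)=\beta^2\sum_\omega(s^2+\omega^2)^{-1}$, and $\|C\|^2=G(0)$. Two structures on $0<\xi<\pi/2$ have this form. Both have the output $y=q(\pi/2)$ and the mode shapes $\pm\beta\sin n\xi$ with $n$ odd.

The \emph{string} is $q_{tt}=q_{\xi\xi}$ with $q(0)=0$ and $q_\xi(\pi/2)=u$. Here, $\Omega$ is the set of odd numbers.

The \emph{pinned-guided beam} is $q_{tt}=-q_{\xi\xi\xi\xi}$ with $q(0)=q_{\xi\xi}(0)=q_\xi(\pi/2)=0$ and $q_{\xi\xi\xi}(\pi/2)=-u$. Here, $\Omega$ is the set of odd squares.

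Below, $\|f\|_p$ is the $L^p$ norm for the normalized measure on $[0,2\pi]$. Following \cite{rudin1960}, $\Omega$ is called a $\Lambda(p)$ set if $\|f\|_p/\|f\|_1$ is bounded over all nonzero finite sums $f=\sum_{\omega\in\Omega}f_\omega\exp(j\omega t)$. We will use the H\"older inequality
\begin{equation}\label{eq:holder}
\|f\|_{3/2}\leq\|f\|_1^{1/3}\|f\|_2^{2/3}.
\end{equation}

\begin{corollary}\label{cor:lambda}
Suppose $sG(s)$ is bounded on the line $\operatorname{Re}s=1$. Then (\ref{eq:modal}) satisfies Assumption I. It satisfies Assumption II if and only if $\Omega$ is a $\Lambda(2)$ set.
\end{corollary}
\begin{pf}
The velocities $\dot y^\varphi$ are exactly the real $L^2$ functions with frequencies in $\pm\Omega$, and $\|\dot y^\varphi\|_2=\beta\|\varphi\|/\sqrt2$. This bounds the free part of $\dot y$. Plancherel's theorem on $\operatorname{Re}s=1$ bounds the forced part. Hence Assumption I holds, with $M$ depending only on the bound for $sG(s)$.

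By periodicity, Assumption II says that $\|g\|_2/\|g\|_1$ is bounded for $g=\operatorname{Re}f$, where $f$ has its frequencies in $\Omega$. Since $\|f\|_2=\sqrt2\|g\|_2$ and $|g|\leq|f|$, this implies the $\Lambda(2)$ property. Conversely, the theorem of M. Riesz on conjugate functions bounds $\|f\|_{3/2}$ by a multiple of $\|g\|_{3/2}$. For a $\Lambda(2)$ set, $\|g\|_2/\|g\|_{3/2}$ is therefore bounded. By (\ref{eq:holder}), so is $\|g\|_2/\|g\|_1$. \hfill$\blacksquare$
\end{pf}

The next result uses the selection theorem of \cite{talagrand1995}, in the following special case. Let $f_1,\dots,f_m$ be unit vectors in $L^3$, and let $R$ be the squared norm of the map $v\mapsto\sum_iv_if_i$ from Euclidean $\mathbb R^m$ to $L^3$. Given $\gamma>0$, keep each index independently with probability $1/(Rm^\gamma)$. Then the expected squared norm of the map restricted to the kept indices is bounded by a constant that depends only on $\gamma$.

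\begin{theorem}\label{thm:examples}
All the plants in the following statements satisfy Assumption I.

1. The string does not satisfy Assumption II.

2. The beam satisfies Assumption II if and only if the set of all positive squares is a $\Lambda(2)$ set.

3. Let $0<\theta<1$. Among the plants (\ref{eq:modal}) that have one integer frequency $\omega_n\in[n^2,n^2+n^\theta]$ for each odd $n$, some satisfy Assumption II and some do not.

4. Fix $k$ with $kG(0)<1$ for the beam, and truncate the beam to its first $N$ modes. Starting at rest, the two-mode controller of Remark \ref{rem:two modes}, with suitable constant $h_n$ and $\eta_n$ depending on $N$, achieves $\|x(t)\|\leq\frac12\|x(0)\|$ for all $x(0)$ at a time $t\leq N^{o(1)}$. Every linear NI controller with DC gain at most $k$, time-varying or not and starting at rest, needs $t\geq\sqrt N/(\lambda\beta)$.
\end{theorem}
\begin{pf}
For the string, $sG(s)=\tanh(\pi s/2)$, which is bounded on $\operatorname{Re}s=1$. In the other cases, $\omega_{n'}-\omega_n\geq(n'-n)^2$ for odd $n'>n$. Hence, $\sum_n|s\pm j\omega_n|^{-1}$ is bounded on that line by an absolute constant. Corollary \ref{cor:lambda} applies in all cases, with $M$ independent of $N$.

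1. The Dirichlet kernel of an arithmetic progression of length $L$ has $L^2$ norm $\sqrt L$ and $L^1$ norm $O(\log L)$. Hence, a set containing arbitrarily long progressions is not a $\Lambda(2)$ set.

2. Subsets of $\Lambda(2)$ sets are $\Lambda(2)$ sets. Conversely, suppose the odd squares form a $\Lambda(2)$ set, and let $f$ have square frequencies. Write $f=\sum_if^{(i)}$, where the frequencies of $f^{(i)}$ are $4^i$ times odd squares. The $f^{(i)}$ are martingale differences, in reverse order, for the $\sigma$-algebras of $2\pi/4^i$-periodic sets. The square function inequality of \cite{burkholder1966} and Minkowski's inequality bound $\sum_i\|f^{(i)}\|_{3/2}^2$ by a multiple of $\|f\|_{3/2}^2$. By dilation, the ratios $\|f^{(i)}\|_2/\|f^{(i)}\|_{3/2}$ are uniformly bounded. Hence $\|f\|_2/\|f\|_{3/2}$ is bounded, and (\ref{eq:holder}) completes the argument.

3. Given $L$, take an odd $n_*$ with $n_*^\theta\geq L^2$. For $n=n_*+2i$, $0\leq i\leq L$, the numbers $\omega_n=n^2+4i(L-i)$ form an arithmetic progression. Doing this on disjoint blocks with $L\to\infty$ violates Assumption II.

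For the opposite case, let $Q$ be a large power of two, and let $L=\lfloor Q^\theta\rfloor$. For each odd $n\in[Q,2Q)$, form the group of frequencies $n^2+\ell$, $0\leq\ell<L$. Together these are $m\leq Q^2$ distinct frequencies in $[Q^2,4Q^2)$.

By the divisor bound, an integer up to $8Q^2$ is a sum of two squares in at most $Q^{o(1)}$ ways. Parseval's identity for $f^2$ therefore gives
\begin{equation}\label{eq:divisor}
\|f\|_4\leq Q^{o(1)}\|f\|_2
\end{equation}
whenever the frequencies of $f$ are squares up to $4Q^2$. The $m$ frequencies above form $L$ translates of such a set. If $f$ has these frequencies, then $\|f\|_4\leq\sqrt L\,Q^{o(1)}\|f\|_2$. Since $\|f\|_3\leq\|f\|_2^{1/3}\|f\|_4^{2/3}$, the corresponding exponentials have $R\leq L^{2/3}Q^{o(1)}$.

Apply the selection theorem with $\gamma=\theta/12$. The expected number of frequencies kept in each group is $L/(Rm^\gamma)\geq Q^{\theta/6-o(1)}$. Hence, the probability that some group is missed tends to zero. By Markov's inequality, for all large $Q$ we can therefore choose one frequency from each group so that $\|f\|_3/\|f\|_2$ is bounded independently of $Q$ on their span. Complex coefficients are handled by separating their real and imaginary parts. For the finitely many remaining $n$, take $\omega_n=n^2$.

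If $f$ has the chosen frequencies and $f^{(Q)}$ is its part in $[Q^2,4Q^2)$, then the Littlewood--Paley inequality bounds $\|f\|_3^2$ by a multiple of $\sum_Q\|f^{(Q)}\|_3^2$, and hence by a multiple of $\|f\|_2^2$. Since $\|f\|_2\leq\|f\|_1^{1/4}\|f\|_3^{3/4}$, the chosen set is a $\Lambda(2)$ set.

4. By (\ref{eq:divisor}) with $Q=N$ and the inequality $\|g\|_2\leq\|g\|_1^{1/3}\|g\|_4^{2/3}$, Assumption II holds with $T=7$ and $c\leq N^{o(1)}$. The upper bound follows from the last part of Theorem \ref{thm:fast}, with $n_0=0$, and from (\ref{eq:apriori}).

For a linear controller, $u(t)$ and $\dot y^\varphi(t)$ are linear functionals of $\varphi=x(0)$ with norms at most $\lambda$ and $\beta\sqrt N$, respectively. Suppose every state is halved at time $t$. Summing (\ref{eq:duality}) over an orthonormal basis of $\mathbb R^{2N}$ and using the Cauchy--Schwarz inequality gives $2N\leq N+t\lambda\beta\sqrt N$. \hfill$\blacksquare$
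\end{pf}

\begin{remark}
A matched velocity damper brings the string to rest in finite time. In contrast, by Theorem \ref{thm:slow}, admissible NI controllers cannot guarantee any decay rate for it. Statement 3 provides single-input structures that $\mc K$ stabilizes exponentially, although no admissible linear controller does. The condition in Statement 2 is the case $p=2$ of the conjecture, going back to \cite{rudin1960}, that the squares form a $\Lambda(p)$ set for $p<4$; see \cite{bourgain1989}. We do not settle this conjecture, so the answer for the untruncated uniform beam depends on it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For well-posed linear NI plants, exponential stabilizability by admissible NI controllers has been shown to be equivalent to an observability inequality for the total variation of the position. When the inequality holds, one model-free switched controller achieves exponential stability, with a time constant bounded by a polynomial in the best attainable halving time. When it fails, no decay rate can be guaranteed. Thus, switching removes the obstruction faced by linear NI controllers on some undamped structures with a single actuator, but not on the string. The sufficiency proof requires Assumption I, which excludes, for example, an undamped beam with a torque actuator and an angle sensor. The effect of measurement noise on the decay rate has not been addressed.

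\begin{thebibliography}{99}

\bibitem[Ammari and Tucsnak(2001)]{ammari2001}
K.~Ammari and M.~Tucsnak. Stabilization of second order evolution equations by a class of unbounded feedbacks. \emph{ESAIM Control Optim. Calc. Var.}, 6:361--386, 2001.

\bibitem[Aphale et~al.(2007)]{aphale2007}
S.~S. Aphale, A.~J. Fleming, and S.~O.~R. Moheimani. Integral resonant control of collocated smart structures. \emph{Smart Mater. Struct.}, 16:439--446, 2007.

\bibitem[Bardos et~al.(1992)]{bardos1992}
C.~Bardos, G.~Lebeau, and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem[Bourgain(1989)]{bourgain1989}
J.~Bourgain. On $\Lambda(p)$-subsets of squares. \emph{Israel J. Math.}, 67:291--311, 1989.

\bibitem[Burkholder(1966)]{burkholder1966}
D.~L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.}, 37:1494--1504, 1966.

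\bibitem[Chitour et~al.(2021)]{chitour2021}
Y.~Chitour, S.~Marx, and G.~Mazanti. One-dimensional wave equation with set-valued boundary damping: well-posedness, asymptotic stability, and decay rates. \emph{ESAIM Control Optim. Calc. Var.}, 27:84, 2021.

\bibitem[Deenen et~al.(2017)]{deenen2017}
D.~A. Deenen, M.~F. Heertjes, W.~P.~M.~H. Heemels, and H.~Nijmeijer. Hybrid integrator design for enhanced tracking in motion control. In \emph{Proc. American Control Conference}, 2017.

\bibitem[Dolecki and Russell(1977)]{dolecki1977}
S.~Dolecki and D.~L. Russell. A general theory of observation and control. \emph{SIAM J. Control Optim.}, 15:185--220, 1977.

\bibitem[Ghallab et~al.(2018)]{ghallab2018}
A.~G. Ghallab, M.~A. Mabrok, and I.~R. Petersen. Extending negative imaginary systems theory to nonlinear systems. In \emph{Proc. IEEE Conference on Decision and Control}, 2018.

\bibitem[Gibson(1980)]{gibson1980}
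J.~S. Gibson. A note on stabilization of infinite dimensional linear oscillators by compact linear feedback. \emph{SIAM J. Control Optim.}, 18:311--316, 1980.

\bibitem[Haraux(1989)]{haraux1989}
A.~Haraux. Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps. \emph{Portugal. Math.}, 46:245--258, 1989.

\bibitem[Lanzon and Petersen(2008)]{lanzon2008}
A.~Lanzon and I.~R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. \emph{IEEE Trans. Automat. Control}, 53:1042--1046, 2008.

\bibitem[Opmeer(2011)]{opmeer2011}
M.~R. Opmeer. Infinite-dimensional negative imaginary systems. \emph{IEEE Trans. Automat. Control}, 56:2973--2976, 2011.

\bibitem[Petersen and Lanzon(2010)]{petersen2010}
I.~R. Petersen and A.~Lanzon. Feedback control of negative-imaginary systems. \emph{IEEE Control Systems Magazine}, 30(5):54--72, 2010.

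\bibitem[Richard et~al.(2000)]{richard2000}
C.~Richard, D.~Guyomar, D.~Audigier, and H.~Bassaler. Enhanced semi-passive damping using continuous switching of a piezoelectric device on an inductor. In \emph{Proc. SPIE}, 3989:288--299, 2000.

\bibitem[Rudin(1960)]{rudin1960}
W.~Rudin. Trigonometric series with gaps. \emph{J. Math. Mech.}, 9:203--227, 1960.

\bibitem[Shi et~al.(2023)]{shi2023}
K.~Shi, I.~R. Petersen, and I.~G. Vladimirov. Nonlinear negative imaginary systems with switching. arXiv preprint, April 2023.

\bibitem[Shi et~al.(2026)]{shi2026}
K.~Shi, D.~Dadkhah, I.~R. Petersen, and S.~O.~R. Moheimani. Digital control of negative imaginary systems using discrete-time multi-HIGS: application to a dual-stage MEMS force sensor. arXiv:2604.10176, 2026.

\bibitem[Talagrand(1995)]{talagrand1995}
M.~Talagrand. Sections of smooth convex bodies via majorizing measures. \emph{Acta Math.}, 175:273--300, 1995.

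\bibitem[Xiong et~al.(2010)]{xiong2010}
J.~Xiong, I.~R. Petersen, and A.~Lanzon. A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems. \emph{IEEE Trans. Automat. Control}, 55:2342--2347, 2010.

\end{thebibliography}
\end{document}
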